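# Meeting Halfway: A Short Proof of Irreducibility for Non-Degenerate Directed Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-degenerate directed hypergraphs with prescribed degrees and hyperedge dimensions can be sampled by a swap Markov chain, provided that the chain is irreducible. Abuissa, Riondato, and Upfal give sufficient conditions for irreducibility. Their proof builds a path between two states in three phases, on top of a cited connectivity theorem for bipartite graphs. We prove the same theorem by a short argument that uses no outside result. We take a closest pair of states in different components, and bring them closer by letting both of them move. The argument also bounds the diameter of the state graph, and extends to annotated hypergraphs with any number of roles.

**Keywords:** Directed Hypergraphs · Irreducibility · Markov Chain Monte Carlo · Null Models

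## 1 Introduction

A directed hypergraph (dihypergraph) records relations from one group of entities, the tail of a hyperedge, to another, its head. It is *non-degenerate* when the two groups never overlap. To judge whether a feature of such a network is significant, one compares it with random non-degenerate dihypergraphs having the same degrees and hyperedge dimensions.

The algorithm DiNgHy of Abuissa et al. [1] draws these samples with a Markov Chain (MC) that exchanges nodes between two tails or two heads. Its correctness depends on irreducibility, which can fail: no such exchange can be applied to a directed triangle. The main theorem of [1] states that the MC is irreducible when every incidence between a node and a hyperedge can be moved, in the sense of Thm. 1 below.

The proof in [1] keeps the destination state fixed. It first corrects the tails, along a sequence of swaps supplied by a result of Kannan et al. [5]. It then corrects the heads along a second such sequence, which disturbs the tails. A third phase replays the disturbances backwards, with an induction to check that each reversed swap is legal in its new context.

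**Contributions** We give a simpler proof of [1, Thm. 1], with the same hypotheses and conclusion.

- We apply each auxiliary tail swap to *both* states. Tails that agree then continue to agree, so there is no history to record and no third phase.
- We need a single improving swap rather than a sequence of swaps, and find it by comparing two columns (Lemma 1). The proof thus needs neither the result of Kannan et al. nor alternating cycles.
- The same argument gives a linear bound on the diameter (Corol. 1). It also gives conditions for irreducibility with any number of roles (Sect. 5), which [1, Sect. 7] leaves to future work.

## 2 Related Work

Abuissa et al. [1] give the only earlier proof of Thm. 1 that we know of. We take from it the idea of clearing the positions that block a swap, and the observation stated here as Fact 1. Our change is to clear positions in both states at once, within an extremal argument.

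Ryser [8] shows that swaps connect all binary matrices with given margins, and Kannan et al. [5] study the resulting MC. Lemma 1 is a form of this classical result, and we do not claim its statement as new. In particular, Erdős et al. [4, proof of Lemma 3.5] shrink the symmetric difference of two graphs by swapping in either one, working along an alternating circuit. We locate the swap by a comparison of two columns, a device familiar from Gale–Ryser and Havel–Hakimi arguments.

Berger and Müller-Hannemann [2] and LaMar [6] characterize the degree sequences of simple digraphs for which swaps suffice. There the forbidden positions form a fixed diagonal, whereas here they change with the state.

Preti et al. [7] sample dihypergraphs that may be degenerate, so tails and heads do not obstruct each other. Chodrow and Mellor [3] introduce annotated hypergraphs. Abuissa et al. [1, Sect. 7] point out that the swap MC on them need not be irreducible, and give conditions for three roles.

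## 3 Preliminaries

### 3.1 Directed Hypergraphs

Fix a finite set $N$ of nodes and a finite set $E$ of hyperedge identifiers. We view $N\times E$ as an array of *cells*, with a row for each node and a column for each hyperedge. The *margins* of a set of cells are its numbers of cells in each row and in each column.

An edge-ordered dihypergraph is a pair $(T,H)$ of sets of cells, where $(n,e)\in T$ if $n$ is in the tail of $e$, and $(n,e)\in H$ if $n$ is in the head of $e$. These are the edge sets of the two bipartite graphs used in [1]. The dihypergraph is *non-degenerate* if $T\cap H=\emptyset$.

Given an observed non-degenerate dihypergraph $(\mathring T,\mathring H)$, a *state* is a pair $(T,H)$ of disjoint sets with the margins of $\mathring T$ and $\mathring H$, respectively. The states are thus the non-degenerate dihypergraphs with the observed in-/out-degrees and head-/tail-dimensions.

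### 3.2 Swaps and the State Graph

**Definition 1.** *Let $A$ be a set of cells with $(n,e),(n',e')\in A$ and $(n,e'),(n',e)\notin A$. Removing the first two cells from $A$ and adding the last two is a* swap *on $A$. The added cells are its* targets.

A swap preserves margins. Its two targets share neither a row nor a column, while a swap that removes a cell $z$ adds cells only in the row and the column of $z$. This proves the following.

**Fact 1** *A swap that removes one target of a swap $s$ does not add the other target of $s$.*

**Definition 2.** *A* Non-Degenerating Swap (NDS) *on a state $(T,H)$ is a swap on $T$ or on $H$ whose targets lie outside $T\cup H$.*

The *state graph* $\mathcal G$ has an edge from one state to another when an NDS transforms the first into the second. The MC is irreducible exactly when $\mathcal G$ is strongly connected. The reverse of an NDS is an NDS, so we treat $\mathcal G$ as undirected.

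For sets $A$ and $B$ with the same margins, let
$$\mathsf d(A,B)\doteq|A\setminus B|=\tfrac12\,|A\,\triangle\,B| .$$

## 4 Irreducibility for Non-Degenerate Dihypergraphs

**Theorem 1 ([1, Thm. 1]).** *Suppose that the following two conditions hold, or that they both hold with tails and heads exchanged.*

1. *For every state $(T,H)$ and every $z\in H$, some NDS on $(T,H)$ removes $z$.*
2. *For every two distinct states $(T,H)$ and $(T,H')$ and every $z\in T$, some swap on $T$ removes $z$ and is an NDS on both states.*

*Then $\mathcal G$ is strongly connected.*

In the notation of [1], the conditions read $|\mathsf{hse}_{T,H}(z)|\ge1$ and $|\mathsf{ttse}_{T,H,H'}(z)|\ge1$. They form "Pair 1", and their mirror image is "Pair 2". As in the proof in [1], one and the same pair is assumed for all states. (The printed statement has "$z$ in $H$" in the second condition. This is a misprint, since $\mathsf{ttse}$ is defined and used only for $z\in T$, and likewise for Pair 2.)

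The idea is that some swap always brings two distinct states closer, and the conditions let us vacate its targets without losing ground. The next lemma supplies the swap.

**Lemma 1.** *If $A\ne B$ have the same margins, then some swap on $A$ or some swap on $B$ decreases $\mathsf d(A,B)$.*

*Proof.* Mark the cells of $A\setminus B$ with $+$ and those of $B\setminus A$ with $-$. Every row and every column has equally many marks of the two kinds.

Let $e$ be a column with the most $+$ marks. It has a $-$ in some row $n$, and row $n$ has a $+$ in some column $e'$. In row $n$, column $e'$ has a $+$ and column $e$ does not, so by the choice of $e$ the opposite happens in some row $n'$:
$$
\begin{array}{c|cc}
 & e & e'\\ \hline
n & - & +\\
n' & + & \text{not }+
\end{array}
$$
If $(n',e')\notin A$, there is a swap on $A$ that removes the two $+$ cells. Otherwise $(n',e')\in B$, as it is not marked $+$, and there is a swap on $B$ that adds the two $+$ cells. Either swap erases three marks and creates at most one. □

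*Proof (of Thm. 1).* By symmetry, assume the conditions as written. Suppose that $\mathcal G$ is disconnected. Choose states $(T,H)$ and $(T',H')$ in different components so as to minimize $\mathsf d(T,T')$ and, subject to that, $\mathsf d(H,H')$. Applying NDSs to either state keeps the two in different components.

*Case $T\ne T'$.* By Lemma 1, after possibly exchanging the two states, some swap $s$ on $T$ decreases $\mathsf d(T,T')$. Take its two targets in turn, and remove any that lies in $H$ by condition 1. The tails do not change, and by Fact 1 both targets end up outside $T\cup H$. Now $s$ is an NDS, and applying it contradicts minimality.

*Case $T=T'$.* Then $H\ne H'$, and we may likewise assume that some swap $s$ on $H$ decreases $\mathsf d(H,H')$. Take its two targets in turn, and remove any that lies in $T$ by applying the swap from condition 2 **to both states**. The tails stay equal and the heads do not change. By Fact 1, $s$ is now an NDS on the first state, and applying it contradicts minimality. □

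The two cases also describe an algorithm for joining two states.

**Corollary 1.** *Under the hypothesis of Thm. 1, the diameter of $\mathcal G$ is at most $3(|\mathring T|+|\mathring H|)$.*

*Proof.* The steps above apply to any two distinct states, so we can repeat them until the states coincide. The first case occurs at most $|\mathring T|$ times, and uses at most three NDSs each time. The second then occurs at most $|\mathring H|$ times. There, $s$ decreases $\mathsf d(H,H')$, so one of its targets lies in $H'$ and hence outside $T$. At most one target has to be vacated, and again three NDSs suffice. □

### 4.1 Illustrative examples

**Reversing a triangle** Consider two states with equal tails, with hyperedges listed in order:
$$\langle a\to b,\ b\to c,\ c\to a,\ x\to y\rangle\quad\text{and}\quad\langle a\to c,\ b\to a,\ c\to b,\ x\to y\rangle .$$
Exchanging the first two heads of the left state would bring it closer to the right one, but would create $b\to b$. We therefore exchange the second and fourth tails in both states:
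$$\langle a\to b,\ x\to c,\ c\to a,\ b\to y\rangle\quad\text{and}\quad\langle a\to c,\ x\to a,\ c\to b,\ b\to y\rangle .$$
In the left state we can now exchange the first two heads, and then the second and third. The two states have met, and the original tails were never restored.

**Lemma 1 needs both sides** Let $N=E=\mathbb Z_4$, and call $e-n$ the *offset* of the cell $(n,e)$. Let $A$ consist of the cells with offset $0$ or $3$, and $B$ of those with offset $1$ or $3$. A swap preserves the sum of the offsets modulo $4$. A swap on $A$ therefore replaces offsets $(0,0)$ by $(2,2)$, or $(0,3)$ by $(1,2)$, or $(3,3)$ by $(1,1)$. None of these changes $\mathsf d(A,B)$.

This example also shows that the strict progress at every step asserted in [1, Lemma 1] is not always possible. The proof of [1, Thm. 1] is unaffected, since it only needs some sequence of swaps to exist.

## 5 Irreducibility for Non-Degenerate Annotated Hypergraphs

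With $k$ roles, a state is a tuple $X=(X_1,\dots,X_k)$ of pairwise disjoint sets of cells with prescribed margins. A cell is *occupied* if it belongs to one of them. An NDS is a swap on one $X_j$ whose targets are unoccupied.

**Theorem 2.** *Suppose that the following two conditions hold.*

1. *For every state $X$, every $j\ge2$, and every $z\in X_j$, some NDS on $X$ removes $z$.*
2. *Whenever distinct states $X$ and $Y$ agree in roles $1,\dots,j$, every $z\in X_j$ is removed by some swap on $X_j$ that is an NDS on both.*

*Then the state graph is strongly connected.*

*Proof.* If not, choose $X$ and $Y$ in different components with $(\mathsf d(X_1,Y_1),\dots,\mathsf d(X_k,Y_k))$ lexicographically least. Let $i$ be the first role in which they differ. By Lemma 1, we may assume that a swap $s$ on $X_i$ decreases $\mathsf d(X_i,Y_i)$.

Take the targets of $s$ in turn. If one lies in $X_j$ with $j>i$, remove it from $X$ by condition 1. If it lies in $X_j$ with $j<i$, remove it from both states by condition 2. The states still agree in the roles before $i$, and $X_i$ and $Y_i$ do not change. By Fact 1, $s$ is now an NDS on $X$, and applying it contradicts minimality. □

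For $k=2$ these are the conditions of Thm. 1. For $k=3$ they differ from those of [1, Thm. 3], and we claim no implication between the two.

The conditions follow from inequalities on the observed margins alone. Let $D$ be the largest degree of a node and $S$ the largest dimension of a hyperedge, both summed over all roles. Let $m_j\doteq|X_j|$. Let $\beta_j$ be the sum of the $D-1$ largest column counts of $X_j$ and its $S-1$ largest row counts. These numbers are the same for all states.

**Corollary 2.** *If $m_j>1+2\beta_j$ for every $j<k$, and $m_k>1+\beta_k$, then the state graph is strongly connected.*

The proof is in App. A. The case $k=2$ is the condition of [1, Corol. 2].

## 6 Conclusion

The irreducibility theorem for DiNgHy follows from a comparison of two columns and the choice of a closest pair of states. Its second hypothesis provides a swap that is legal in two states, and performing that swap in both makes it unnecessary to undo anything. The same reasoning covers any number of roles. The conditions are sufficient but not necessary [1, Sect. 4.2], and an exact characterization, like the one known for digraphs, is a natural next question.

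## A Derivation of the degree condition for annotated hypergraphs

The count below is that of [1, App. B], carried out for $k$ roles. It plays no part in the proof of Thm. 1.

*Proof (of Corol. 2).* Fix a state $X$ and a cell $z=(n,e)\in X_j$. Call a cell $(n',e')\in X_j\setminus\{z\}$ *bad* if no NDS on $X$ removes it together with $z$. For a bad cell, either $e'\ne e$ and $(n,e')$ is occupied, or $n'\ne n$ and $(n',e)$ is occupied. This includes the cells that share a row or a column with $z$.

Apart from $z$, row $n$ has at most $D-1$ occupied cells, and column $e$ has at most $S-1$. The bad cells are therefore covered by at most $D-1$ columns and $S-1$ rows, so there are at most $\beta_j$ of them.

Since $m_j-1>\beta_j$ for every $j$, some cell of $X_j\setminus\{z\}$ is not bad, which gives condition 1 of Thm. 2. If distinct states agree in roles $1,\dots,j$, then $j<k$, and at most $2\beta_j<m_j-1$ cells are bad in at least one of them. This gives condition 2. □
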